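# Delayed Feedback Capacity of ARMA Gaussian Channels: A Delay–Bandwidth Law and Closed Forms

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the power-constrained Gaussian channel whose noise is an ARMA process with a strictly positive spectrum and whose output is fed back with delay $\nu$. The capacity is expressed as a maximum over the modes of a Schalkwijk–Kailath code, and we determine how many modes the maximizer has. For fixed noise and power, the number is $|\Omega|\nu+o(\nu)$ as $\nu\to\infty$, where $|\Omega|$ is the fraction of the frequency axis used by water-filling. The modes become uniformly distributed over that band. The best rate of time-invariant Schalkwijk–Kailath codes with at most $\kappa\nu$ modes converges to the water-filling capacity of the best band of width $\kappa$. For AR(1), MA(1) and some ARMA(1,1) noises, we extend the Butman–Kim closed form to every delay and find the exact power up to which it equals the capacity. For MA(1) noise with delay two, the capacity is obtained in closed form at all powers.

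## I. INTRODUCTION

Gaussian channels with instantaneous feedback are well understood. Butman [1] adapted the Schalkwijk–Kailath (SK) code [2] to autoregressive noise, and Cover and Pombra [3] expressed the capacity as a limit. Kim [4] gave a variational formula and a closed form for first-order noise. A gap in one step of [4], found in [5], was recently closed by Fay and Sabag [6] and by Su, Xu and Han [7]. Su and Han [8] then proved that an SK code with at most $\max(p,q)$ modes is optimal for nonwhite ARMA$(p,q)$ noise.

Less is known when the feedback has delay $\nu>1$. Yanagi [9] bounded the finite-block capacity. Yang and Kavčić [10, Theorem 3] expressed the best rate of stationary sources as an optimization under a Riccati constraint, with $O(M^2)$ variables and state dimension $M=\max(q,p+\nu)$. Sabag, Kostina and Hassibi [11] obtained the capacity from a convex program, subject to a detectability condition. Both programs grow with the delay, and neither shows how much of the enlarged state the optimal code uses.

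For ARMA$(p,q)$ noise with a strictly positive spectrum, we prove the following.

1) The capacity over all codes equals an explicit maximum over at most $\max(q,p+\nu-1,\nu)$ modes (Theorem 1). No stationarity or detectability assumption is placed on the input.
2) For fixed noise and power, the optimal code has $|\Omega|\nu+o(\nu)$ modes, the product of the water-filling bandwidth and the delay. We also find their limiting distribution, and the limiting rate of time-invariant SK codes with fewer modes (Theorem 2).
3) For AR(1) and MA(1) noise, and part of the ARMA(1,1) family, one mode is optimal at delay $\nu\ge2$ if and only if the power is at most an explicit threshold. The capacity then has a closed form (Theorem 3). The threshold is of order $\nu^{-3}$.

Theorems 2 and 3 are the main contributions, and we know of no earlier version of either for $\nu\geq 2$. Theorem 1 extends the result of [8] to $\nu>1$. Its proof uses a delayed form of Kim's variational problem, and the argument that the optimal output spectrum is rational follows [4] and [7, Proposition 2.3]. The link between rate and unstable modes goes back to Elia [12]. Power formulas like (3) below appear in [8] and in work on stabilization over noisy channels [13], [14].

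**Notation:** Logarithms are natural and $z$ is the unit delay. Integrals without a stated measure, $|\cdot|$ of a set, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the normalized Lebesgue measure $\ell$ on the unit circle $\mathbb T$. The Hardy space of the disc is $\mathcal H^2$. The frequencies of a function are the indices of its nonzero Fourier coefficients, and "real" filters have real coefficients. The $\nu\times\nu$ lower triangular Toeplitz matrix of the first $\nu$ Taylor coefficients of $f$ is $\mathbf L(f)$. We use the standard facts on Hardy spaces in [15].

## II. CHANNEL MODEL AND ITS REFORMULATION

The channel is
$$Y_t=X_t+N_t,\qquad N_t=\sum_{k\ge0}h_kW_{t-k},\qquad t=0,1,\dots, \tag{1}$$
where the $W_t$ are independent standard Gaussian variables. The filter $H(z)=\sum h_kz^k$ equals $Q(z)/A(z)$, where $Q$ and $A$ are coprime real polynomials of degrees $q$ and $p$ without zeros in the closed unit disc, and $H(0)>0$. The noise spectrum is $S_N=|H|^2$.

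The input $X_t$ is a function of the message $\mathcal M$ and of $Y_0^{t-\nu}$, where $\nu\ge1$. A code of length $n$ must satisfy $\sum_{t<n}\mathrm E X_t^2\le nP$, with $P>0$. The supremum of the achievable rates is $C_\nu(P)$. All results hold whether or not the terminals know the noise before time $0$. We put
$$r=\max(q,\;p+\nu-1).$$

### A. Codes and Their Modes

*Definition 1:* Let $z_1,\dots,z_m$ be nonzero points of the open disc, closed under conjugation, with repetitions allowed. We call them *modes*. Let $b$ be the Blaschke product with these zeros and $b(0)>0$. Its rate and power are
$$R(b)=-\log b(0)=\sum_j\log\frac1{|z_j|},\qquad P_\nu(b)=\min\{\|U\|^2:\ U\in z^\nu\mathcal H^2,\ H+U\in b\mathcal H^2\}. \tag{2}$$

The minimizing $U$ is $z^\nu$ times an element of $\mathcal H^2\ominus b\mathcal H^2$. It is therefore rational and stable, and it is real by uniqueness. For distinct modes, minimum-norm interpolation gives
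$$P_\nu(b)=\underline v^{*}\boldsymbol\Gamma^{-1}\underline v,\qquad v_j=z_j^{-\nu}H(z_j),\qquad \Gamma_{jk}=\frac1{1-z_j\bar z_k}. \tag{3}$$
The delay enters only through the factors $z_j^{-\nu}$.

*Lemma 1:* The rate $R(b)$ is achievable with power $P_\nu(b)$ by a time-invariant linear feedback code whose message is a point of $\mathbb R^m$, where $m=\deg b$.

*Proof:* Let $U$ attain (2), and write $B=U/H=\sum_{k\ge\nu}B_kz^k$. For a message $\underline\xi=(\xi_0,\dots,\xi_{m-1})$, with $\xi_t=0$ for $t\ge m$, send
$$X_t=\xi_t+\sum_{k=\nu}^tB_kN_{t-k}.$$
If this is continued forever, then $Y(z)=\xi(z)+(1+B(z))N(z)$ as power series, and $1+B$ is divisible by $b$.

Let $\boldsymbol\Lambda$ be multiplication by $z$ on $\mathbb R[z]/\prod_j(z-z_j)\cong\mathbb R^m$, and let $\underline e$ be the class of $1$. Then $\sum_tY_t\boldsymbol\Lambda^t\underline e=\underline\xi$. For $n\ge m$, the receiver can therefore compute
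$$\sum_{t<n}Y_t\boldsymbol\Lambda^t\underline e=\underline\xi-\boldsymbol\Lambda^n\underline\eta_n,\qquad \underline\eta_n=\sum_{t\ge0}Y_{n+t}\boldsymbol\Lambda^t\underline e .$$
The vector $\underline\eta_n$ does not depend on the message and has bounded covariance.

Take as messages the points of the lattice $n\boldsymbol\Lambda^n\mathbb Z^m$ in the unit ball. Its cells have volume $n^mb(0)^n$ and vanishing diameter, so there are $e^{nR(b)-O(\log n)}$ messages. Rounding in lattice coordinates fails only if a coordinate of $\underline\eta_n$ has modulus at least $n/2$, which has vanishing probability. The energy is $nP_\nu(b)+O(1)$, and a bounded number of idle channel uses absorbs the excess. ∎

We call this the *SK code with $m$ modes*. Its input contains no independent innovation, which corresponds to $e=0$ in [10].

### B. A Concave Upper Bound

*Definition 2:* A pair $(S,G)$ is *admissible* if $G\in H+z^\nu\mathcal H^2$, $S\in L^1(\mathbb T)$ and $S\ge|G|^2$. Its rate and power are
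$$\mathcal I(S)=\frac12\int\log\frac S{S_N},\qquad \mathcal P(S,G)=\int (S-|G|^2)+\|G-H\|^2=\int S-2\,\mathrm{Re}\langle G,H\rangle+\|H\|^2 .$$
Let $c(P)$ be the supremum of $\mathcal I$ over admissible pairs with $\mathcal P\le P$.

If $G\in H+z^\nu\mathcal H^2$ is divisible by $b$, then Jensen's formula and $G(0)=H(0)$ give
$$\mathcal I(|G|^2)\ge R(b),\quad\text{with equality if and only if $G/b$ is outer.} \tag{4}$$

*Lemma 2:* $C_\nu(P)\le c(P)$.

*Proof:* Given a code of length $n$, put $X(z)=\sum_{t<n}X_tz^t$, $W(z)=\sum_{0\le t<n}W_tz^t$ and $\tilde Y=X+HW$. On $\mathbb T$, define
$$S=\tfrac1n\mathrm E|\tilde Y|^2,\qquad G=\tfrac1n\mathrm E[\tilde Y\overline W].$$
We have $\mathrm E|W|^2=n$, and $\mathrm E[X_tW_s]=0$ for $s\ge0$ with $s>t-\nu$. Hence $G\in H+z^\nu\mathcal H^2$. The Cauchy–Schwarz inequality gives $S\ge|G|^2$, and $\mathcal P(S,G)=\frac1n\mathrm E\|X\|^2\le P$.

For $t<n$, the coefficient $\tilde Y_t$ differs from $Y_t$ by a function of $W_{-\infty}^{-1}$. Given the message and $W_{-\infty}^{-1}$, the map from $W_0^{n-1}$ to $\tilde Y_0^{n-1}$ is triangular with diagonal $H(0)$. Thus
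$$I(\mathcal M;Y_0^{n-1},W_{-\infty}^{-1})\le h(\tilde Y_0^{n-1})-\tfrac n2\log(2\pi eH(0)^2).$$
Multiplication by a real polynomial $F$ with $F(0)=1$ acts on the first $n$ coefficients with determinant one. Therefore $h(\tilde Y_0^{n-1})\le\frac n2\log(2\pi e\int|F|^2S)$. By Szegő's theorem [16], $\inf_F\int|F|^2S=\exp\int\log S$. Since $\log H(0)^2=\int\log S_N$, the mutual information is at most $n\mathcal I(S)$. Fano's inequality completes the proof. ∎

*Lemma 3:* Let $\lambda>0$ and $G\in H+z^\nu\mathcal H^2$. Put $S=\max(\lambda,|G|^2)$, $\psi=1-\lambda/S$ and $\phi(x)=x-1-\log x$. Every admissible pair $(S',G')$ satisfies
$$\begin{aligned}&[\mathcal P(S',G')-2\lambda\mathcal I(S')]-[\mathcal P(S,G)-2\lambda\mathcal I(S)]\\&\quad=\int\Big\{\lambda\phi(S'/S)+\psi(S'-|G'|^2)+\psi|G'-G|^2\Big\}+2\,\mathrm{Re}\langle G'-G,\psi G-H\rangle .\end{aligned} \tag{5}$$

*Proof:* The left side is $\int\{S'-S-\lambda\log(S'/S)\}-2\,\mathrm{Re}\langle G'-G,H\rangle$. Write $S'-S=\lambda(S'/S-1)+\psi(S'-S)$, use $\psi S=\psi|G|^2$, and expand $|G'|^2$ about $G$. ∎

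We call $(\lambda,G)$ a *certificate at power $P$* if $\mathcal P(S,G)=P$ and
$$\psi G-H\perp z^\nu\mathcal H^2. \tag{6}$$
The integrand in (5) is nonnegative. So a certificate gives $\mathcal I(S)=c(P)$, and every pair that attains $c(P)$ satisfies
$$S'=S,\qquad \psi G'=\psi G. \tag{7}$$

## III. CAPACITY AND OPTIMAL CODES

*Theorem 1 (Capacity in terms of modes):* For the channel (1), every $\nu\ge1$ and every $P>0$, a certificate at power $P$ exists, and
$$C_\nu(P)=c(P)=\max\Big\{\sum_j\log\frac1{|z_j|}\ :\ P_\nu(b)\le P,\ \deg b\le\max(r,\nu)\Big\}. \tag{8}$$
Unless $H$ is a polynomial of degree less than $\nu$, the maximizer is unique, even without the degree constraint. (proof in Appendix A) □

The bound $\max(r,\nu)$ is at most the state dimension $M$ of [10]. The next theorem gives the true number of modes.

Let $\lambda_\infty$ be the water level, defined by $\int(\lambda_\infty-S_N)^+=P$. Put
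$$\Omega=\{S_N<\lambda_\infty\},\qquad S_\infty=\max(\lambda_\infty,S_N),\qquad C_\infty(P)=\mathcal I(S_\infty).$$
Thus $\Omega$ is the band used by water-filling and $C_\infty(P)$ is the capacity without feedback.

For $0<\kappa\le1$, let $\Omega_\kappa$ be a sublevel set of $S_N$ of measure $\kappa$, or a symmetric arc of measure $\kappa$ if the noise is white. Let $C_\infty(P;\kappa)$ be the water-filling capacity when the input spectrum is confined to $\Omega_\kappa$. The water-filling spectrum is the unique optimum, so $C_\infty(P;\kappa)<C_\infty(P)$ if and only if $\kappa<|\Omega|$. Finally, let $C_{\nu,m}(P)$ be the supremum of $R(b)$ subject to $P_\nu(b)\le P$ and $\deg b\le m$.

*Theorem 2 (Delay–bandwidth law):* Fix $H$ and $P>0$, and let $\nu\to\infty$.

a) Let $b_\nu$ be any maximizer in (8), with modes $z_{\nu,j}$. Then
$$\frac{\deg b_\nu}{\nu}\to|\Omega| .$$
More precisely, weakly as measures on the closed disc,
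$$\frac1\nu\sum_j\delta_{z_{\nu,j}}\to\mathbf 1_\Omega\,\ell,\qquad \sum_j\log\frac1{|z_{\nu,j}|}\,\delta_{z_{\nu,j}}\to\frac12\log\frac{S_\infty}{S_N}\,\ell . \tag{9}$$

b) For every $0<\kappa\le1$,
$$C_{\nu,\lfloor\kappa\nu\rfloor}(P)\to C_\infty(P;\kappa).$$

(proof in Appendices B and C) □

Part a) describes the exact optimizer. Its modes fill the band $\Omega$ with density $\nu$, and their rates reproduce the water-filling allocation. Part b) shows that SK codes with a smaller number of modes per unit delay lose a fixed amount of rate. In particular, for every $\epsilon>0$ and all large $\nu$, the maximization in (8) may be restricted to $(|\Omega|+\epsilon)\nu$ real variables, but not to $(|\Omega|-\epsilon)\nu$.

## IV. CAPACITY IN CLOSED FORM

### A. First-Order Noise

Let
$$H(z)=\frac{1+\alpha z}{1+\beta z},\qquad -1<\alpha<\beta<1,\qquad\beta\ge0 . \tag{10}$$
Multiplying the channel by $(-1)^t$ changes the signs of both $\alpha$ and $\beta$. Hence (10) covers all nonwhite AR(1) and MA(1) noises in our model.

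By (3), a single mode $x\in(0,1)$ uses power $P$ when
$$Px^{2\nu}=(1-x^2)\Big(\frac{1+\alpha x}{1+\beta x}\Big)^2. \tag{11}$$
This defines a decreasing bijection between $P\in(0,\infty)$ and $x\in(0,1)$. Put
$$d=\frac{(\beta-\alpha)x}{(1+\beta)(1+\alpha x)},\qquad s_j=x^{1-\nu}\sum_{i=0}^{j-1}x^i,$$
$$\Psi(x)=1+d-\frac{\beta(1+x)x^{2-2\nu}}{1+\beta x}-(1-x^2)\Big(s_{\nu-1}^2+\frac1d\sum_{j=1}^{\nu-1}s_j^2\Big).$$

*Theorem 3 (Closed form and its exact range):* Assume (10) and $\nu\ge2$. Then $\Psi$ has a unique zero $x_\nu$ in $(0,1)$. Let $P_\nu^*$ be the corresponding power in (11). With $x$ given by (11),
$$C_\nu(P)=-\log x\quad\text{if }P\le P_\nu^*,\qquad\quad C_\nu(P)>-\log x\quad\text{if }P>P_\nu^*. $$
□

*Proof:* The function $d$ increases with $x$. Each $s_j$ with $j\le\nu-1$ is a sum of negative powers of $x$, and $(1+x)x^{2-2\nu}/(1+\beta x)$ decreases. So $\Psi$ increases strictly from $-\infty$ to $d(1)+(1-\beta)/(1+\beta)>0$. By Lemma 1, it remains to show that $C_\nu(P)=-\log x$ if and only if $\Psi(x)\ge0$.

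*The candidate.* Put $u=x^{-\nu}H(x)$, $k=(1-x^2)u$ and
$$U=-\frac{kz^\nu}{1-xz},\qquad G=H+U,\qquad \lambda=-kx^{1-\nu}G'(x).$$
Then $G(x)=0$ and $\|U\|^2=P$. Differentiation gives
$$\lambda=u^2\Big[x^2+(1-x^2)\Big(\nu+\frac{(1+\beta)d}{1+\beta x}\Big)\Big]>0 .$$
Since $H(1)/H(x)=1-(1-x)d/x$, we also have $G(1)=-u[y+(1-x)x^{\nu-1}d]$, where $y=1+x-x^\nu$. Expand $G(1)^2-\lambda$ in powers of $d$ and use the identities
$$y^2-x^2-\nu(1-x^2)=-(1-x^2)\sum_{j=1}^{\nu-1}(1-x^j)^2,$$
$$2yx^{\nu-1}-(1+x)=(1-x)x^{2\nu-2}-(1+x)(1-x^{\nu-1})^2 .$$
The first follows by induction on $\nu$ and the second by expansion. The result is
$$G(1)^2-\lambda=u^2(1-x)^2x^{2\nu-2}\,d\,\Psi(x). \tag{12}$$

Suppose that $x$ is the only zero of $G$ in the closed disc. It is simple because $\lambda\neq0$. On $\mathbb T$, the function $1/\overline G=1/G(1/z)$ then equals $z/(G'(x)(1-xz))$ plus a function with no positive frequency. Hence
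$$\text{the projection of }1/\overline G\text{ onto }z^\nu\mathcal H^2\text{ is }U/\lambda. \tag{13}$$

*Necessity.* Suppose $C_\nu(P)=-\log x$. By (4), the pair $(|G|^2,G)$ is optimal and $G$ has no other zero in the open disc. Let $\lambda'$ be the multiplier of a certificate at power $P$. By (6) and (7), $|G|^2\ge\lambda'$ on $\mathbb T$ and $U-\lambda'/\overline G\perp z^\nu\mathcal H^2$. Then (13) gives $\lambda'=\lambda$, and (12) gives $\Psi(x)\ge0$.

*Sufficiency.* Take $Q=1+\alpha z$ and $A=1+\beta z$. Then
$$AG=\frac{x-z}{1-xz}\,V,\qquad V=\frac{Q(z)(1-xz)-kz^\nu A(z)}{x-z},$$
and $V$ is a polynomial. The symmetric Laurent polynomial
$$D(z)=V(z)V(1/z)-\lambda A(z)A(1/z)$$
vanishes at $x$, because $G(z)G(1/z)\to\lambda$ as $z\to x$. Hence $D=(1-xz)(1-x/z)D_1$, where $D_1$ is a symmetric Laurent polynomial. Substituting the expression for $V$ and letting $w=1/z\to0$, we get
$$D_1(z)=-kz^{\nu-1}\frac{(\beta+w)(1+\alpha w)}{(x-w)^2(1-xw)}+O(1).$$
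The fraction has nonnegative Taylor coefficients in $w$, because $\beta\ge0$ and $\alpha+1/x>0$. So all nonconstant coefficients of $D_1$ are nonpositive, and $D_1\ge D_1(1)$ on $\mathbb T$. By (12), $\Psi(x)\ge0$ therefore implies $|G|^2\ge\lambda$ on all of $\mathbb T$.

The same conclusion holds with $x$ replaced by any $x'\in[x,1)$, so $V$ has no zero on $\mathbb T$ along this interval. As $x'\to1$ we have $V\to Q$. By the argument principle, $V$ has no zero in the closed disc. Now (13) shows that $\psi G-H=U-\lambda/\overline G$ satisfies (6). So $(\lambda,G)$ is a certificate at power $P$, and its rate is $-\log x$ by (4). ∎

For $\nu=1$ we have $\Psi=d+(1-\beta)/(1+\beta x)>0$, and the same proof recovers the formula of [1], [4] at all powers. For large delays, substituting $x=1-\mathrm{const}/\nu^3$ in $\Psi$ and using monotonicity gives
$$\nu^3P_\nu^*\to\frac{3(\beta-\alpha)(1-\alpha\beta)}{(1+\beta)^4}.$$

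### B. Moving-Average Noise

We use the Carathéodory–Schur theorem [15]. It states that a real $f$ agrees modulo $z^\nu$ with an analytic function bounded by one in the disc if and only if $\|\mathbf L(f)\|_{\rm op}\le1$. In that case the function can be taken to be a real Blaschke product of degree at most $\nu$.

*Corollary 1:* If $p=0$ and $q<\nu$, then
$$C_\nu(P)\le\frac12\log\frac{P+\|H\|^2}{H(0)^2},$$
with equality if and only if $P+\|H\|^2\ge\|\mathbf L(H)\|_{\rm op}^2$.

*Proof:* Here $H\perp z^\nu\mathcal H^2$, so $\int S=\mathcal P(S,G)+\|H\|^2$ for all admissible pairs. Jensen's inequality gives the bound. Since $c(P)$ is attained, equality holds exactly when some $G\in H+z^\nu\mathcal H^2$ has $|G|^2\le P+\|H\|^2$. Now apply the Carathéodory–Schur theorem. ∎

*Corollary 2:* Let $H=1+\alpha z$ with $0<|\alpha|<1$, and let $\nu=2$. Put $P^*=|\alpha|(\sqrt{\alpha^2+4}-|\alpha|)/2$. Then
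$$C_2(P)=\begin{cases}-\log x,\ \text{ where }x\in(0,1)\text{ solves }Px^4=(1-x^2)(1-|\alpha|x)^2,&P\le P^*,\\[2pt] \frac12\log(1+\alpha^2+P),&P\ge P^*.\end{cases}$$

*Proof:* We may take $\alpha<0$. The equation $\Psi=0$ reduces to $x^2+|\alpha|x=1$, and then (11) gives $P_2^*=|\alpha|x_2=P^*$. Also $\|\mathbf L(H)\|_{\rm op}^2=x_2^{-2}=1+\alpha^2+P^*$. The ranges of Theorem 3 and Corollary 1 therefore meet at $P^*$. ∎

## V. CONCLUSION

For ARMA noise with a strictly positive spectrum, the delayed feedback capacity is attained by an SK code, and its number of modes is asymptotically the delay times the water-filling bandwidth. For the first-order noises (10), we found exactly when one mode suffices, which gives the capacity in closed form in that range.

Theorem 2 is asymptotic in the delay, and we have not determined the size of its $o(\nu)$ term. Its lower bound on the number of modes concerns the time-invariant codes of Lemma 1. Above the threshold of Theorem 3, the capacity is given by (8), and we have a closed form only in the cases of Section IV-B.

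## APPENDIX

### A. Proof of Theorem 1

*Existence of a certificate.* The admissible set is convex, $\mathcal P$ is affine and $\mathcal I$ is concave, so $c$ is concave. It is finite because $\int S\le(\sqrt P+\|H\|)^2$. It is also nondecreasing and unbounded. Hence $c$ has a positive supergradient $1/(2\lambda)$ at $P$, and every admissible pair satisfies
$$\mathcal P-2\lambda\mathcal I\ge P-2\lambda c(P). \tag{14}$$

For $g\in\mathbb C$, let $\gamma(g)=\min_{s\ge|g|^2}(s-\lambda\log s)$. This function is convex and grows quadratically. Its gradient $2(1-\lambda/\max(\lambda,|g|^2))g$ is Lipschitz. The functional
$$U\mapsto\int\gamma(H+U)-2\,\mathrm{Re}\langle U,H\rangle$$
is therefore convex, differentiable and coercive on the real elements of $z^\nu\mathcal H^2$, and it has a minimizer. For $G=H+U$, the first-order condition is (6), since $\psi G-H$ has real Fourier coefficients.

Take admissible pairs $(S_n,G_n)$ with power at most $P$ and $\mathcal I(S_n)\to c(P)$. Applying (5) to them and (14) to $(S,G)$ shows that (14) is an equality for $(S,G)$ and that $\int\phi(S_n/S)\to0$. Since $|\log x|$ is bounded by a constant times $\phi(x)+\sqrt{\phi(x)}$, we get $\mathcal I(S_n)\to\mathcal I(S)$. Thus $\mathcal I(S)=c(P)$ and $\mathcal P(S,G)=P$.

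*Structure of the certificate.* By (6), the function $A\psi G=Q+A(\psi G-H)$ has no frequency above $r$. The function $\overline{AG}$ has no positive frequency. Their product
$$D=|A|^2\psi|G|^2=|A|^2(S-\lambda) \tag{15}$$
is real and has no frequency above $r$. So $D$ is a nonnegative trigonometric polynomial of degree at most $r$.

Suppose $D\not\equiv0$. Then $\psi>0$ and $S=|G|^2$ almost everywhere. By the Fejér–Riesz theorem, $|AG|^2=\lambda|A|^2+D=|V|^2$ for a real polynomial $V$ without zeros in the closed disc. Choosing the sign of $V$, we have $AG=bV$ with $b$ real and inner and $b(0)>0$. Moreover,
$$z^rD=\big(z^r\,\overline{A\psi G}\big)\,AG,\qquad z^r\,\overline{A\psi G}\in\mathcal H^2 .$$
So $b$ divides the polynomial $z^rD$. The nonzero zeros of this polynomial are symmetric about $\mathbb T$, and at most $r$ of them lie in the open disc. Hence $b$ is a Blaschke product of degree at most $r$.

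Suppose instead that $D\equiv0$. Then $\psi=0$ and $|G|^2\le\lambda$. By (6), $H$ is a polynomial of degree less than $\nu$. By the Carathéodory–Schur theorem, $G$ may be replaced by $\sqrt\lambda\,b\in H+z^\nu\mathcal H^2$, with $b$ a real Blaschke product of degree at most $\nu$. This changes neither $S$ nor the power.

In both cases $S=|G|^2$ and $G/b$ is outer. Thus $P_\nu(b)\le\|G-H\|^2=P$, and $R(b)=c(P)$ by (4). Lemmas 1 and 2 now give (8).

*Uniqueness.* Let $D\not\equiv0$, and let $b'$ satisfy $P_\nu(b')\le P$ and $R(b')=C_\nu(P)$. Let $G'=H+U'$, where $U'$ attains $P_\nu(b')$. By (4), the pair $(|G'|^2,G')$ is optimal and $G'/b'$ is outer. By (7), $G'=G$. Hence $b'=b$. ∎

### B. Proof of Theorem 2a)

Let $U_\nu$ attain $P_\nu(b_\nu)$, and put $G_\nu=H+U_\nu$ and $S_\nu=|G_\nu|^2$. By (4), the pair $(S_\nu,G_\nu)$ is optimal. Let $\Omega'=\{S_N>\lambda_\infty\}$. Since $S_N$ is rational and $P>0$, the complement of $\Omega\cup\Omega'$ is finite.

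*Step 1: Convergence to water-filling.* Apply (5) with $\lambda=\lambda_\infty$, $G=H$ and $(S',G')=(S_\nu,G_\nu)$. The function $\psi H-H=-\lambda_\infty H/S_\infty$ is continuous and piecewise smooth, so its Fourier coefficients are $O(n^{-2})$. Its inner product with $U_\nu$ is therefore $O(\nu^{-3/2})$. This gives
$$2\,(C_\nu(P)-C_\infty(P))+\int\phi(S_\nu/S_\infty)=O(\nu^{-3/2}).$$
Both terms are nonnegative, and $\phi(x)\ge(\sqrt x-1)^2$. Hence
$$C_\nu(P)\to C_\infty(P),\qquad \big\|\sqrt{S_\nu}-\sqrt{S_\infty}\big\|=O(\nu^{-3/4}). \tag{16}$$

Let $G_\infty$ be the outer function with $|G_\infty|^2=S_\infty$ and $G_\infty(0)>0$, and put $a=H/G_\infty$. The function $a$ is outer, $|a|=1$ off $\Omega$, and $|a|<1$ on $\Omega$. It is smooth on $\Omega$ because $\log|a|$ is smooth there.

By (16), the function $G_\nu/(b_\nu G_\infty)\in\mathcal H^2$ has norm tending to one. Its value at the origin is $e^{C_\nu(P)-C_\infty(P)}$, which also tends to one. So it converges to $1$ in $\mathcal H^2$, and
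$$\|b_\nu-a-U_\nu/G_\infty\|\to0. \tag{17}$$
Since $U_\nu/G_\infty$ is bounded in $z^\nu\mathcal H^2$, it follows that $b_\nu\to a$ locally uniformly in the disc. By Hurwitz's theorem, $\min_j|z_{\nu,j}|\to1$.

Let $\eta$ be a subsequential limit of the second sequence of measures in (9). It is carried by $\mathbb T$. Passing to the limit in
$$-\log|b_\nu(z)|\ge\frac12\sum_j\frac{(1-|z|^2)(1-|z_{\nu,j}|^2)}{|1-\bar z_{\nu,j}z|^2}$$
shows that the Poisson integral of $\eta$ is at most $-\log|a|$. Hence $\eta\le\log(1/|a|)\,\ell$. Both measures have mass $C_\infty(P)$, so they are equal. This is the second limit in (9).

From now on, pass to a subsequence along which $\nu^{-1}\sum_j\delta_{z_{\nu,j}}$ converges to a measure $\sigma$ on $\mathbb T$. We must show that $\sigma=\mathbf 1_\Omega\ell$.

*Step 2: $\sigma\ge\ell$ on $\Omega$.* On $\mathbb T$, the angular derivative of $\arg b_\nu$ is $|b_\nu'|$, which is the sum of the Poisson kernels of the modes. Therefore $\nu^{-1}|b_\nu'|\,\ell\to\sigma$.

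Let $\chi$ be a smooth real-valued function with compact support in $\Omega$, and put
$$g_\nu=\chi\,\frac{b_\nu-a}{1-\bar ab_\nu}=(b_\nu-a)\sum_{j\ge0}\chi\bar a^jb_\nu^j .$$
The fraction has modulus one, and its argument is $\arg b_\nu+2\arg(1-a\bar b_\nu)$. The last term is bounded by $\pi$. Parseval's identity and an integration by parts give
$$\sum_nn|\hat g_\nu(n)|^2=\int\chi^2|b_\nu'|+O(1). \tag{18}$$

The $C^2$ norms of $\chi\bar a^j$ and $\chi a\bar a^j$ decay geometrically in $j$. Hence their Fourier coefficients are absolutely summable over $(j,n)$, even with the weight $\sqrt{1+|n|}$. Each function $z^nb_\nu^j$ has norm one and no frequency below $n$. The triangle inequality therefore gives
$$\sum_{n<0}|n||\hat g_\nu(n)|^2=O(1).$$

By (17), replacing the factor $b_\nu-a$ in the series by $U_\nu/G_\infty$ changes $g_\nu$ by $o(1)$ in norm. The functions $z^nb_\nu^jU_\nu/G_\infty$ have bounded norm and no frequency below $\nu+n$. By the same summability, for each $\epsilon>0$ the part of $g_\nu$ at frequencies below $(1-\epsilon)\nu$ has norm $o(1)$. Since $\|g_\nu\|^2=\int\chi^2$, the left side of (18) is at least
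$$(1-\epsilon)\nu\Big(\int\chi^2-o(1)\Big)-O(1).$$
Thus $\int\chi^2d\sigma\ge\int\chi^2$, as claimed.

The mass of $\sigma$ is at most one, because $\max(r,\nu)/\nu\to1$. If $\Omega'$ is empty, the proof is therefore complete. Assume from now on that $\Omega'$ is not empty.

*Step 3: Uniform convergence.* Let $\lambda_\nu$ and $D_\nu$ be the multiplier and the polynomial (15) of the certificate from Appendix A. By (7), $u_\nu=|A|^2S_\nu$ equals $\lambda_\nu|A|^2+D_\nu$, a trigonometric polynomial of degree at most $r$. The function $u=|A|^2S_\infty$ has Fourier coefficients $O(n^{-2})$. Using (16),
$$\sup|u_\nu-u|\le\sqrt{2r+1}\,\|u_\nu-u\|+O(1/\nu)=O(\nu^{-1/4})\big(1+\sup\sqrt{u_\nu}\big).$$
So $u_\nu$ is bounded, and $S_\nu\to S_\infty$ uniformly. Also $\lambda_\nu\le\min S_\nu\to\lambda_\infty$. Consequently, $D_\nu$ is uniformly bounded on $\mathbb T$, and for large $\nu$ it is bounded away from zero on each compact subset of $\Omega'$.

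In particular $D_\nu\not\equiv0$. By Appendix A, the maximizer $b_\nu$ is then unique and divides $z^rD_\nu$. Write
$$D_\nu=|T_\nu|^2,\qquad T_\nu(z)=T_\nu(0)\prod_{j=1}^r(1-\bar\tau_jz),\qquad|\tau_j|\le1,\quad T_\nu(0)>0 .$$
The modes of $b_\nu$ are among the $\tau_j$, counting multiplicities.

*Step 4: $\sigma(\Omega')=0$.* Let $J\subset\Omega'$ be a compact arc. The polynomial $T_\nu(0)\prod_j(z-\tau_j)$ has modulus $\sqrt{D_\nu}$ on $\mathbb T$. By Bernstein's inequality, its derivative is $O(\nu)$ on the closed disc. Hence there is a $y>0$ such that, for large $\nu$, every mode in the closed sector over $J$ satisfies $\log(1/|z_{\nu,j}|)\ge y/\nu$.

By the second limit in (9), the sum of these logarithms tends to zero. So the sector contains $o(\nu)$ modes, and $\sigma$ gives no mass to the interior of $J$.

*Step 5: $\sigma\le\ell$.* Consider
$$F_\nu(z)=\frac1\nu\sum_{j=1}^r\frac{1+\bar\tau_jz}{1-\bar\tau_jz}=\frac r\nu-\frac{2zT_\nu'(z)}{\nu T_\nu(z)} .$$
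Let $K$ be a uniform upper bound for $\log|T_\nu|$ on $\mathbb T$, and put $\mu_\nu=\nu^{-1}(K-\log|T_\nu|)\,\ell$. This positive measure has mass $(K-\log T_\nu(0))/\nu$. The mass is bounded, because $2^rT_\nu(0)\ge\sup|T_\nu|$ and the supremum is bounded away from zero.

Pass to a further subsequence with $\mu_\nu\to\mu$. By Step 3, $\mu(\Omega')=0$. Since $T_\nu$ is outer,
$$\frac1\nu\log T_\nu(z)=\frac K\nu-\int\frac{\zeta+z}{\zeta-z}\,d\mu_\nu(\zeta).$$
Differentiating, we find that $F_\nu\to1+f$ in the disc, where
$$f(z)=4\int\frac{\zeta z}{(\zeta-z)^2}\,d\mu(\zeta).$$

The function $f$ has three properties.

- $f(0)=0$.
- It extends continuously to $\Omega'$ with real values, since $\zeta z/(\zeta-z)^2=-|\zeta-z|^{-2}$ for $z,\zeta\in\mathbb T$.
- $1+\mathrm{Re}\,f$ is at least the Poisson integral of $\sigma$, because every term of $F_\nu$ has positive real part and the modes are among the $\tau_j$.

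Thus $\mathrm{Re}\,f\ge-1$, and $f$ has finite radial limits almost everywhere. By Step 2 and Fatou's theorem, these limits have nonnegative real part almost everywhere on $\Omega$.

On the half-plane $\mathrm{Re}\,w>-2$, define
$$s(w)=\begin{cases}\Big|\mathrm{Im}\,\dfrac1{w^2-4}\Big|,&\mathrm{Re}\,w<0,\\[4pt]0,&\mathrm{Re}\,w\ge0 .\end{cases}$$
This function is continuous and subharmonic, and it is bounded on $\mathrm{Re}\,w\ge-1$. It vanishes exactly on $\mathcal Z=\{\mathrm{Re}\,w\ge0\}\cup\mathbb R$.

So $s\circ f$ is a bounded nonnegative subharmonic function whose radial limits vanish almost everywhere. It is therefore zero, and $f$ maps the disc into $\mathcal Z$. But $\mathcal Z$ is not a neighborhood of $f(0)=0$. By the open mapping theorem, $f\equiv0$. The Poisson integral of $\sigma$ is thus at most one, and $\sigma\le\ell$.

Steps 2, 4 and 5 give $\sigma=\mathbf 1_\Omega\ell$. Every subsequential limit is the same, which proves (9). Taking total masses gives $\deg b_\nu/\nu\to|\Omega|$. ∎

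### C. Proof of Theorem 2b)

*Upper bound.* Let $\deg b\le m=\lfloor\kappa\nu\rfloor$ and $P_\nu(b)\le P$. Write $H+U=b\Phi$ for the minimizer in (2). Then $\mathbf L(H)=\mathbf L(\Phi)\mathbf L(b)$. Put
$$\mathbf K_N=\mathbf L(H)\mathbf L(H)^{\mathrm T},\qquad \mathbf K_X=\mathbf L(\Phi)\big(\mathbf I-\mathbf L(b)\mathbf L(b)^{\mathrm T}\big)\mathbf L(\Phi)^{\mathrm T}.$$
The middle factor in $\mathbf K_X$ is the compression, to polynomials of degree less than $\nu$, of the projection onto $\mathcal H^2\ominus b\mathcal H^2$. So $\mathbf K_X$ is nonnegative definite and has rank at most $m$.

Since $\mathbf K_N+\mathbf K_X=\mathbf L(\Phi)\mathbf L(\Phi)^{\mathrm T}$ and the $h_k$ decay exponentially,
$$\frac{\det(\mathbf K_N+\mathbf K_X)}{\det\mathbf K_N}=e^{2\nu R(b)},\qquad \mathrm{tr}\,\mathbf K_X\le\nu\|H+U\|^2-\mathrm{tr}\,\mathbf K_N\le\nu P+O(1).$$
Let $n_1\le n_2\le\cdots$ be the eigenvalues of $\mathbf K_N$, and let $k_1\ge k_2\ge\cdots$ be those of $\mathbf K_X$. Fiedler's inequality [17] states that $\det(\mathbf K_N+\mathbf K_X)\le\prod_i(n_i+k_i)$.

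Let $\lambda$ be the water level on $\Omega_\kappa$, and put $\theta(n)=\max_{k\ge0}[\log(1+k/n)-k/\lambda]$. Since $k_i=0$ for $i>m$,
$$2R(b)\le\frac P\lambda+\frac1\nu\sum_{i\le m}\theta(n_i)+O(1/\nu).$$
The $n_i$ lie between $\min S_N$ and $\max S_N$. The matrix $\mathbf K_N$ differs from the Toeplitz matrix of $S_N$ by a nonnegative definite matrix of bounded trace. By Szegő's distribution theorem [16], the empirical law of the $n_i$ therefore converges to the law of $S_N$ under $\ell$. The right side converges to
$$P/\lambda+\int_{\Omega_\kappa}\theta(S_N)=2C_\infty(P;\kappa).$$

*Lower bound.* Fix $\epsilon>0$. Choose symmetric sets $J\subset J'$, with $J$ compact, $J'$ open and $0<|J|\le|J'|<\kappa$, such that water-filling on $J$ achieves at least $C_\infty(P;\kappa)-\epsilon$.

For any constant $L$, the Weierstrass and Fejér–Riesz theorems give a real polynomial $g$ without zeros in the closed disc such that $g(0)>0$ and
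$$|g|^2\ge1\ \text{ on }\mathbb T,\qquad |g|^2\le1+\epsilon\ \text{ on }J,\qquad |g|^2\ge L\ \text{ off }J'.$$
Consider the noisier channel with filter $gH$. Its water level is at most $P/|J|+(1+\epsilon)\max S_N$, whatever $L$ is. For large $L$, its water-filling band thus lies in $J'$. Its capacity without feedback is at least $C_\infty(P;\kappa)-2\epsilon$.

By part a), the optimal $b$ for this channel has fewer than $\kappa\nu$ modes for large $\nu$, and $R(b)\ge C_\infty(P;\kappa)-2\epsilon$. If $gH+U\in b\mathcal H^2$ with $U\in z^\nu\mathcal H^2$ and $\|U\|^2\le P$, then $H+U/g\in b\mathcal H^2$ and $\|U/g\|^2\le P$. So the same modes are feasible on the original channel. Letting $\epsilon\to0$ completes the proof. ∎
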